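\documentclass[a4paper,envcountsame]{llncs}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,listings,hyperref}
\newcommand{\loopt}{{\scriptstyle\mathrm{LOOP}}}
\newcommand{\stemt}{{\scriptstyle\mathrm{STEM}}}
\newcommand{\pair}[2]{\left(\begin{smallmatrix}{#1}\\{#2}\end{smallmatrix}\right)}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\mg}{\mathrm{mg}}
\newcommand{\halt}{\mathrm{halt}}

\title{The Size of Geometric Nontermination Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how large a geometric nontermination argument (GNTA) must be for a conjunctive linear lasso program over the reals. Leike and Heizmann showed that size $n$ suffices for nonterminating deterministic loops with $n$ variables, nonnegative eigenvalues, and no stem. We show that for the same loops, a stem consisting of linear equations can force the size up to a tower of exponentials of height $n-O(\sqrt n)$. This height is asymptotically optimal: if a lasso program with a deterministic loop has a GNTA, it has one whose size is $(n+O(1))$-fold exponential in the length of the program. Hence existence of a GNTA is decidable for these programs. Furthermore, we show that one nondeterministic assignment in the loop makes existence of a GNTA of unrestricted size undecidable, even for a fixed loop and a given initial state.
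\end{abstract}

\section{Introduction}

Constraint-based methods prove nontermination by filling in a template. The template has a size, which must be chosen before the solver is called. If the solver fails, then either no argument of the desired kind exists, or the template was too small. To tell these cases apart we need a bound on the size.

In this paper we ask for such a bound for the \emph{geometric nontermination arguments (GNTAs)} of Leike and Heizmann~\cite{LH}. A GNTA of size $k$ describes an infinite execution by $k$ directions and their growth rates. GNTAs are meant for linear lasso programs, in which a stem is followed by a single loop. For each $k$, their existence is an existential sentence over the reals and thus decidable.

Without a stem, small arguments suffice. A nonterminating deterministic loop with $n$ variables and nonnegative eigenvalues has a GNTA of size at most $n$~\cite{LH}. Karimov, Ouaknine, and Worrell~\cite{KOW} recently proved that every nonterminating linear loop over the reals, deterministic or not, has a recurrence set generated by one point and at most $n$ rays. We show that with a stem these bounds cannot be replaced by any elementary function.

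\begin{figure}[t]
\centering
\begin{minipage}[b]{0.38\textwidth}
\begin{lstlisting}
c := 1;
while (b >= a):
  a := 4*(a - c);
  b := 2*b;
  c := 4*c;
\end{lstlisting}
\centering (a)
\end{minipage}
\begin{minipage}[b]{0.52\textwidth}
\begin{lstlisting}
$(\vec x, c)$ := $\vec s$;
while ($G\vec x + c\,\vec g \geq \vec 0$):
  $(x_1,\ldots,x_{\ell-1})$ := $(x_2,\ldots,x_\ell)$;
  $x_\ell$ := nondet();
  $c$ := $c+1$;
\end{lstlisting}
\centering (b)
\end{minipage}
\caption{Two sources of large GNTAs. Program (a) runs forever only if the initial value of \texttt{b} is exponential in that of \texttt{a}. For suitable fixed $G$ and $\vec g$, it is undecidable for which rational $\vec s$ program (b) has a GNTA.}
\label{fig:intro}
\end{figure}

Consider first the program in Figure~\ref{fig:intro}(a). It runs forever iff the initial values satisfy $b\geq 2^t(a-t)$ for all $t\in\mathbb N$. Thus $a\geq N+1$ forces $b\geq 2^N$. We can run several copies side by side and let the stem equate the $b$ of each copy with the $a$ of the next. Then the initial values form a tower of exponentials. A GNTA may contain arbitrary reals, so large values alone do not make its size large. However, we will see that it needs about $a/2$ directions, however large $b$ is chosen. A more economical version of this construction gives a tower of height $n-O(\sqrt n)$. One instance has twelve variables and integer coefficients between $-8$ and $8$. It has a GNTA, but none of size less than $2^{65535}-1$.

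Next, consider the program in Figure~\ref{fig:intro}(b). Its stem fixes the initial state, and its loop is a shift register that reads one arbitrary real per iteration. There is no branching and there are no integer variables, so the executions form a convex set. Nevertheless, we can choose the guard such that the existence of a GNTA encodes the halting problem. Hence the decidability statement of~\cite{LH}, which holds for each given size, does not extend to GNTAs of unrestricted size.

We first characterize the lasso programs that have a GNTA (Section~\ref{sec:char}). For deterministic loops with arbitrary linear stems we then prove the tower lower bound and an upper bound of asymptotically the same height (Section~\ref{sec:det}). The lower bound also applies to polyhedral recurrence sets and, with a constant loss in height, to all certificates expressed in first-order real arithmetic. Finally, we prove undecidability for loops with one nondeterministic assignment (Section~\ref{sec:nondet}).

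\section{Preliminaries}

Inequalities between vectors and the absolute value $|\vec v|$ are taken componentwise. We write $\vec 1$ for the all-ones vector, $\vec e_i$ for a unit vector, and $\vec v\cdot\vec w$ for the scalar product. Let $\exp_0(s):=s$, $\exp_{h+1}(s):=2^{\exp_h(s)}$, and $\tow(h):=\exp_h(1)$.

\subsection{Lasso Programs and Nontermination Arguments}

A \emph{linear lasso program} $L=(\stemt,\loopt)$ is a pair of relations on $\mathbb R^n$, each defined by a conjunction of nonstrict linear inequalities with rational coefficients. We write $A\pair{\vec x}{\vec x'}\leq\vec b$ for the inequalities of $\loopt$ and $|L|$ for the binary encoding length of $L$. An \emph{infinite execution} is a sequence $\vec x_0,\vec x_1,\ldots$ whose first step is in $\stemt$ and whose other steps are in $\loopt$. We call $\vec x_1$ its \emph{entry state}. The loop is \emph{deterministic} if it is given in the form
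\[
G\vec x\leq\vec g\;\land\;\vec x'=M\vec x+\vec m .
\]
This places no restriction on the stem.

\begin{definition}[Geometric Nontermination Argument~\cite{LH}]
A \emph{GNTA of size $k$} consists of $\vec x_0,\vec x_1,\vec y_1,\ldots,\vec y_k\in\mathbb R^n$ and nonnegative reals $\lambda_1,\ldots,\lambda_k$, $\mu_1,\ldots,\mu_{k-1}$ such that, with $\mu_0\vec y_0:=\vec 0$,
\begin{align*}
&\text{(initiation)} && (\vec x_0,\vec x_1)\in\stemt,\\
&\text{(point)} && (\vec x_1,\;\vec x_1+\vec y_1+\dots+\vec y_k)\in\loopt,\\
&\text{(ray)} && A\pair{\vec y_i}{\lambda_i\vec y_i+\mu_{i-1}\vec y_{i-1}}\leq\vec 0\quad\text{for }1\leq i\leq k.
\end{align*}
\end{definition}

Let $Y$ have the columns $\vec y_i$, and let $U$ be the bidiagonal matrix with diagonal $\lambda_i$ and superdiagonal $\mu_i$. The GNTA represents the infinite execution with $\vec x_{t+2}-\vec x_{t+1}=YU^t\vec 1$.

A \emph{recurrence set} is a set $R$ that contains a state produced by the stem and in which every state has a loop successor in $R$. It is \emph{polyhedral} if it is the sum of the convex hull of finitely many points and the cone spanned by finitely many rays. These points and rays are its \emph{generators}. A GNTA of size $k$ gives a recurrence set with $k+1$ generators, because for $\vec\alpha\geq\vec0$ the state $\vec x_1+Y\vec\alpha$ has the successor $\vec x_1+Y(\vec1+U\vec\alpha)$.

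\subsection{Exponential Polynomials and Heights}

The \emph{shift} $\sigma$ acts on sequences by $(\sigma s)_t:=s_{t+1}$. For positive reals $\rho_1,\ldots,\rho_r$, a sequence annihilated by $\prod_i(\sigma-\rho_i)$ is an \emph{exponential polynomial}: a unique linear combination of the \emph{monomials} $t^a\rho^t$, where $\rho$ occurs more than $a$ times among the $\rho_i$. Its \emph{leading term} is the fastest growing term with a nonzero coefficient.

We use standard facts about the absolute logarithmic height $\hgt$ of algebraic numbers~\cite[Ch.~3]{Waldschmidt}. The sum, difference, product, and quotient of $\alpha$ and $\beta$ have height at most $\hgt(\alpha)+\hgt(\beta)+\log2$. A root of a nonzero integer polynomial $\sum_i a_iX^i$ has height at most $\log\sum_i|a_i|$. Finally, every $\alpha\neq0$ of degree at most $d$ satisfies
\begin{equation}\label{eq:liouville}
e^{-d\,\hgt(\alpha)}\leq|\alpha|\leq e^{d\,\hgt(\alpha)}.
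\end{equation}

\section{Arguments of Unrestricted Size}
\label{sec:char}

Let $\vec d=(\vec d_t)_{t\geq0}$ be a sequence in $\mathbb R^n$. Each row $A_j$ of $A$ defines a scalar sequence $t\mapsto-A_j\pair{\vec d_t}{\vec d_{t+1}}$, which we call a \emph{gain} of $\vec d$. If $\vec d$ lists the differences of consecutive states, the gain is the increase in the slack of the $j$-th inequality. We call a scalar sequence $s$ \emph{gapless} if it is nonnegative and $s_t=0$ implies $s_{t+1}=0$.

\begin{lemma}[Characterization]\label{lem:char}
A linear lasso program has a GNTA iff there are $(\vec x_0,\vec x_1)\in\stemt$ and a sequence $\vec d$ such that
\begin{enumerate}[(i)]
\item $(\vec x_1,\vec x_1+\vec d_0)\in\loopt$,
\item $\sigma^{t_0}\pi_r(\sigma)\vec d=0$ for some $t_0,r\in\mathbb N$ and $0<\rho_1\leq\dots\leq\rho_r$, where $\pi_i(\sigma):=(\sigma-\rho_1)\cdots(\sigma-\rho_i)$, and
\item all gains of $\vec d$ are gapless.
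\end{enumerate}
In this case there is a GNTA of size $T+r$ for every $T\geq\max\{t_0,1\}$ such that
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item for each gain $s$ and $0\leq i<r$, the sequence $\sigma^T\pi_i(\sigma)s$ is identically zero or starts with a positive number.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a GNTA, put $\vec d_t:=YU^t\vec1$. Then (i) is (point), and (ii) follows from the Cayley--Hamilton theorem. Since $U$ is nonnegative, $(U^t\vec1)_i=0$ means that row $i$ of $U^t$ vanishes, and then so does row $i$ of $U^{t+1}$. Hence the sequences $t\mapsto(U^t\vec1)_i$ are gapless. By (ray), each gain is a nonnegative combination of them, which gives (iii).

Conversely, assume (i)--(iii). We first show that (iv) holds for large $T$. From time $t_0$ on, $\pi_i(\sigma)s$ is an exponential polynomial whose bases are at least $\rho_{i+1}$. If its leading term is $c\,t^a\rho^t$, then the leading term of $\pi_{i+1}(\sigma)s$ is
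\begin{equation}\label{eq:lead}
\begin{aligned}
&c\,(\rho-\rho_{i+1})\,t^a\rho^t &&\text{if }\rho>\rho_{i+1},\\
&c\,a\rho\;t^{a-1}\rho^t &&\text{if }\rho=\rho_{i+1}\text{ and }a\geq1.
\end{aligned}
\end{equation}
In the remaining case $\pi_{i+1}(\sigma)s$ vanishes from $t_0$ on. Since $s\geq0$, induction shows that every $\pi_i(\sigma)s$ is eventually zero or eventually positive.

Now fix $T$ with (iv) and let $k:=T+r$. Define $Q_i:=\sigma^i$ for $0\leq i\leq T$ and $Q_{T+i}:=\sigma^T\pi_i(\sigma)$ for $i\leq r$. Then $Q_k\vec d=0$, and $Q_{i+1}=(\sigma-\nu_i)Q_i$ with $\nu_i\geq0$. By (iii) and (iv), each $Q_is$ is identically zero or starts with a positive number.

The shifts of $\vec d$ span a finite-dimensional space. For small $\eta>0$, the operator $1+\eta(Q_1+\dots+Q_{k-1})$ is invertible on this space, and its inverse is a polynomial in $\sigma$. Let $\vec z$ be the preimage of $\vec d$, and let $\tilde s$ be the gain of $\vec z$ that corresponds to $s$. If $Q_is=0$, then $Q_i\tilde s=0$ because polynomials in $\sigma$ commute. Otherwise $(Q_i\tilde s)_0>0$ for small $\eta$, because $\vec z\to\vec d$ as $\eta\to0$. Thus for small $\eta$ and all $i<k$,
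\[
A\pair{(Q_i\vec z)_0}{(Q_i\vec z)_1}\leq\vec0,
\qquad
(Q_i\vec z)_1=\nu_i(Q_i\vec z)_0+(Q_{i+1}\vec z)_0 .
\]
Put $\vec y_k:=\vec z_0$ and $\vec y_{k-i}:=\eta(Q_i\vec z)_0$ for $1\leq i<k$. Put $\lambda_{k-i}:=\nu_i$, let $\mu_{k-1}:=1/\eta$ if $k>1$, and let all other $\mu_i$ be $1$. The display and $Q_k\vec z=0$ give (ray). The definition of $\vec z$ gives $\sum_i\vec y_i=\vec d_0$, so (point) holds.
\qed
\end{proof}

\section{Deterministic Loops}
\label{sec:det}

We first construct programs whose GNTAs are very large, and then show that no program with a deterministic loop needs a much higher tower.

\subsection{Lower Bound}

For $p,q\geq2$, the program $L_{p,q}$ has the $(p+1)q$ variables $a_{i,j}$ and $c_j$, where $1\leq i\leq p$ and $1\leq j\leq q$. It is defined as follows.
\begin{align*}
&\text{stem:} && c_j'=1,\qquad a_{1,q}'=2,\qquad a_{i+1,q}'=a_{i,1}'\quad(i<p)\\
&\text{guard:} && c_j\geq0,\qquad a_{i,j}\geq a_{i,j+1}\quad(j<q)\\
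&\text{update:} && c_j'=2^jc_j,\qquad a_{i,j}'=2^j(a_{i,j}-c_j)
\end{align*}
The loop is deterministic with eigenvalues $2,4,\ldots,2^q$.

\begin{theorem}[Tower Lower Bound]\label{thm:lower}
Let $h:=p(q-1)$. The program $L_{p,q}$ has a GNTA, but each of its polyhedral recurrence sets has at least $\tow(h-1)/2$ generators. In particular, each of its GNTAs has size at least $\tow(h-1)/2-1$.
\end{theorem}

\begin{proof}
Let $\alpha_{i,j}$ be the value of $a_{i,j}$ after the stem. After $t$ iterations we have $c_j=2^{jt}$ and $a_{i,j}=2^{jt}(\alpha_{i,j}-t)$. So the execution is infinite iff
\[
\alpha_{i,j}-t\;\geq\;2^t(\alpha_{i,j+1}-t)\qquad\text{for all }t\in\mathbb N,\ i\leq p,\ j<q.
\]
If $\alpha_{i,j+1}\geq N+1$ for an integer $N\geq1$, then $t=N$ gives $\alpha_{i,j}\geq2^N+1$. We start from $\alpha_{1,q}=\tow(0)+1$ and apply this $h$ times, using the stem to pass from $i$ to $i+1$. Hence every infinite execution satisfies
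\begin{equation}\label{eq:large}
\alpha_{p,2}\geq\tow(h-1)+1,\qquad\alpha_{p,1}\geq\tow(h)+1 .
\end{equation}

\paragraph{Part 1.}
We show that a GNTA exists by applying Lemma~\ref{lem:char} to the differences of consecutive states. Condition (ii) holds because the eigenvalues are positive. The gains of the update equations are zero, and those of $c_j\geq0$ are positive. With $\lambda:=2^j$, the gain of $a_{i,j}\geq a_{i,j+1}$ is $\lambda^t$ times
\[
(\lambda-1)\alpha_{i,j}+\Big[2^t\big((2\lambda-1)(t-\alpha_{i,j+1})+2\lambda\big)-(\lambda-1)t-\lambda\Big].
\]
For fixed $\alpha_{i,j+1}$ the bracket tends to $+\infty$ with $t$, so it is bounded below. Therefore a sufficiently large $\alpha_{i,j}\geq\alpha_{i,j+1}$ makes the gain positive for all $t$. Choosing the values one after another, in the order used for \eqref{eq:large}, we obtain (i) and (iii).

\paragraph{Part 2.}
Let $R$ be a polyhedral recurrence set. The cone $\mathcal C$ spanned by all its generators is the closure of the cone spanned by $R$. Since the guard is homogeneous and the update matrix $M$ acts linearly, $\mathcal C$ lies in the guard and $M\mathcal C\subseteq\mathcal C$. Consider the planar polyhedron
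\[
\Pi:=\{(a_{p,2},a_{p,1})\mid\text{the state lies in }\mathcal C\text{ and has }c_2=1\}.
\]
As $c_2\geq0$ on $\mathcal C$, each vertex of $\Pi$ is the projection of a rescaled generator. It suffices to count vertices.

The map $M/4$ fixes $c_2$, subtracts $c_2$ from $a_{p,2}$, and sends $a_{p,1}$ to $(a_{p,1}-c_1)/2\leq a_{p,1}/2$. So for each $(a,b)\in\Pi$ we have $b\geq a$, and $(a-1,b')\in\Pi$ for some $b'\leq b/2$. Moreover, $R$ contains the entry state of an infinite execution, and thus $\Pi$ contains a point $(\alpha_{p,2},\alpha_{p,1})$ that satisfies \eqref{eq:large}. By convexity,
\[
\beta(a):=\min\{b\mid(a,b)\in\Pi\}
\]
is defined for all $a\leq\alpha_{p,2}$. This function is convex and piecewise linear, with $\beta(a)\geq a$ and $\beta(a-1)\leq\beta(a)/2$. If it were affine on $[a-2,a]$ for some $2<a\leq\alpha_{p,2}$, we would get
\[
0<a-2\leq\beta(a-2)=2\beta(a-1)-\beta(a)\leq0 .
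\]
Hence $\beta$ has a breakpoint in each interval $(2i-1,2i+1)$ with $1\leq i\leq\tow(h-1)/2$. Each breakpoint gives a vertex of $\Pi$.
\qed
\end{proof}

\begin{example}[Sizes]\label{ex:sizes}
The program $L_{3,3}$ has twelve variables and $h=6$. Its GNTAs have size at least $2^{65535}-1$. For $n\geq9$, take $q:=\lfloor\sqrt n\rfloor$ and $p:=\lfloor n/q\rfloor-1$, and pad with variables that keep their value. The resulting program has $n$ variables, length polynomial in $n$, and $h=n-O(\sqrt n)$.
\end{example}

Passing to more expressive templates, such as polynomial recurrence sets, lowers the tower by at most a constant number of levels.

\begin{corollary}[Other Templates]
Let $\psi(\vec x)$ be a first-order formula over $(\mathbb R,+,\cdot,<,0,1)$ that is satisfiable and whose solutions are all entry states of infinite executions of $L_{p,q}$. Then $\psi$ has length at least $\tow(h-O(1))$.
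\end{corollary}

\begin{proof}
The infimum of $a_{p,1}$ over the solutions of $\psi$ is defined by a formula of length $O(|\psi|)$. Quantifier elimination takes elementary time~\cite{Collins}, so this number is a root of a nonzero integer polynomial with coefficients bounded by $\exp_{O(1)}(|\psi|)$. It is therefore at most $\exp_{O(1)}(|\psi|)$. By \eqref{eq:large} it exceeds $\tow(h)$.
\qed
\end{proof}

\subsection{Upper Bound}

The next theorem makes no assumption on the eigenvalues.

\begin{theorem}[Tower Upper Bound]\label{thm:upper}
If a linear lasso program $L$ with $n$ variables and a deterministic loop has a GNTA, then it has one of size at most $\exp_{n+O(1)}(|L|)$. Consequently, existence of a GNTA is decidable for these programs.
\end{theorem}

For $|L|$ polynomial in $n$, this bound is a tower of height $(1+o(1))n$, as in Example~\ref{ex:sizes}. In the proof we write the conditions of Lemma~\ref{lem:char} as infinitely many strict linear inequalities on the entry state. By Helly's theorem, $n+2$ of them determine the margin by which all can be satisfied. Each of these costs at most one exponential.

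\begin{proof}
For $\vec x\in\mathbb R^n$ let $\vec d(\vec x)_t:=M^t((M-I)\vec x+\vec m)$. Each update equation consists of two inequalities with opposite gains, so (iii) forces these gains to vanish. Hence $\vec d(\vec x)$ is the only sequence that can satisfy (i) and (iii) with $\vec x_1=\vec x$. Its remaining gains are $s_j(t;\vec x):=-G_j\vec d(\vec x)_t$. Fix a state $\vec x^\circ$ produced by the stem for which (i)--(iii) hold.

\paragraph{Part 1.}
We set up the inequalities. Let $\rho_1\leq\dots\leq\rho_r$ be the positive eigenvalues of $M$, with algebraic multiplicity. The minimal polynomial of the vector $\vec d(\vec x^\circ)_0$ under $M$ divides the characteristic polynomial, and by (ii) its roots are nonnegative reals. So $\vec x^\circ$ satisfies
\begin{equation}\label{eq:subspace}
M^n\pi_r(M)\,\vec d(\vec x)_0=\vec0 .
\end{equation}
For all $\vec x$ with \eqref{eq:subspace} and all $t\geq n$ we have
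\begin{equation}\label{eq:closed}
s_j(t;\vec x)=\sum_{\rho,a}c_{j,\rho,a}(\vec x)\,t^a\rho^t ,
\end{equation}
where the affine forms $c_{j,\rho,a}$ are obtained by solving these equations for $n\leq t<n+r$.

Let $\mathcal P$ be the polyhedron of all states produced by the stem that satisfy the guard, \eqref{eq:subspace}, and the following equations: each form $c_{j,\rho,a}$, and each form $s_j(t;\cdot)$ with $t<n$, must vanish if it vanishes at $\vec x^\circ$. We drop the corresponding terms from \eqref{eq:closed} and call $j$ \emph{live} if a term remains. For live $j$ and $t\geq n$, let $\varphi_{j,t}$ be the remaining sum divided by its leading monomial. Let $\varphi_{j,\infty}$ be the coefficient of that monomial, so that $\varphi_{j,t}\to\varphi_{j,\infty}$.

Let the family $\Gamma$ consist of the constant form $1$, the forms $s_j(t;\cdot)$ with $t<n$ that do not vanish at $\vec x^\circ$, and the forms $\varphi_{j,t}$ for live $j$ and $n\leq t\leq\infty$. By (iii), all of them are positive at $\vec x^\circ$. If they are all positive at some $\vec x\in\mathcal P$, then the gains at $\vec x$ have the same signs as at $\vec x^\circ$. Thus $\vec x$ satisfies (i)--(iii) with $t_0=n$.

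We regard affine forms on $\mathbb R^n$ as linear forms on $\mathbb R^{n+1}$. Let $\mathcal B$ be the intersection of $[-1,1]^{n+1}$ with the closed cone spanned by $\mathcal P\times\{1\}$. This cone is described by the homogenized constraints of $\mathcal P$ and nonnegativity of the last coordinate. The \emph{margin} of $S\subseteq\Gamma$ is
\[
\mg(S):=\max_{\vec v\in\mathcal B}\;\inf_{\varphi\in S}\varphi(\vec v).
\]
Put $\delta:=\mg(\Gamma)$. The constant form gives $\delta\leq1$, and $\varphi_{j,t}(\vec x^\circ)\to\varphi_{j,\infty}(\vec x^\circ)>0$ gives $\delta>0$. Let $\Gamma_T$ be the finite family obtained by removing all $\varphi_{j,t}$ with $T<t<\infty$.

\paragraph{Part 2.}
We claim that there is an integer $E$ with $n<E\leq\exp_2(\poly(|L|))$ such that for all live $j$:
\begin{enumerate}[(a)]
\item $|\varphi_{j,t}(\vec v)-\varphi_{j,\infty}(\vec v)|\leq E/t$ for $\vec v\in\mathcal B$ and $t\geq n$;
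\item if $\vec v\in\mathcal B$ and $\varphi_{j,\infty}(\vec v)\geq\delta$, then each $\pi_i(\sigma)s_j(\cdot\,;\vec v)$ is zero for all $t\geq n$ or positive for all $t\geq E/\delta$;
\end{enumerate}
and moreover
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item $\mg(\Gamma_T)\geq2^{-ET}$ for $T\geq n$.
\end{enumerate}

The states produced by the stem are described by inequalities that each have polynomial length~\cite[Thm.~10.2]{Schrijver}. Consider the other coefficients in the description of $\mathcal P$, the coefficients of $c_{j,\rho,a}$, of $\pi_i$, and of $s_j(t;\cdot)$ for $t<n$, and the numbers $\rho_i$, $\rho_i-\rho_{i'}$, and $1-\rho_{i'}/\rho_i$. Each arises from the input and the eigenvalues by polynomially many field operations, and so has height at most $2^{\poly(|L|)}$. All lie in the splitting field of the characteristic polynomial, which has degree at most $n!$. By \eqref{eq:liouville}, the nonzero ones have absolute value in $[1/E_0,E_0]$ for some $E_0=\exp_2(\poly(|L|))$.

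It follows that the quotient of a monomial in \eqref{eq:closed} by a faster one is at most
\[
\max\{1/t,\;t^ne^{-t/E_0}\}\leq(n+1)!\,E_0^{n+1}/t .
\]
This gives (a). In (b), the leading coefficient is at least $\delta E_0^{-n}$ by \eqref{eq:lead}, unless the sequence vanishes for $t\geq n$. The other coefficients are bounded by $\exp_2(\poly(|L|))$, so the same estimate gives (b).

For (c), note that $\mg(\Gamma_T)$ is the value of a linear program in $n+2$ variables whose coefficients have height at most $2^{\poly(|L|)}T$. The optimum is attained at a vertex. By Cramer's rule it lies in the splitting field and again has height at most $2^{\poly(|L|)}T$. It is at least $\delta>0$, so \eqref{eq:liouville} gives (c).

\paragraph{Part 3.}
We bound $\delta$ from below. The compact convex sets $\{\vec v\in\mathcal B\mid\varphi(\vec v)\geq2\delta\}$ for $\varphi\in\Gamma$ have no common point. By Helly's theorem there is $S\subseteq\Gamma$ with $|S|\leq n+2$ and $\mg(S)<2\delta$. Define
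\[
T_0:=E,\qquad T_{i+1}:=2E\cdot2^{ET_i}.
\]
Among the $n+3$ intervals $(T_i,T_{i+1}]$ with $0\leq i\leq n+2$, one contains no time index of a member of $S$. For this $i$, each member of $S$ either belongs to $\Gamma_{T_i}$ or, by (a), differs on $\mathcal B$ by at most $E/T_{i+1}$ from a member of $\Gamma_{T_i}$. Hence (c) yields
\[
2\delta>\mg(S)\geq2^{-ET_i}-E/T_{i+1}=E/T_{i+1}\geq E/T_{n+3}.
\]

Take $\vec v\in\mathcal B$ that attains the margin $\delta$. Its last coordinate is positive, and dividing by it gives a state that satisfies (i)--(iii). By (b), condition (iv) holds with $T:=2T_{n+3}$; the gains that are not live vanish from time $n$ on. Lemma~\ref{lem:char} gives a GNTA of size at most $2T_{n+3}+n\leq2ET_{n+3}$. Since $2ET_{i+1}=4E^22^{ET_i}\leq2^{2ET_i}$, this size is at most $\exp_{n+3}(2E^2)\leq\exp_{n+O(1)}(|L|)$.

To decide existence, we solve the GNTA constraints for all sizes up to this bound.
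\qed
\end{proof}

\section{One Nondeterministic Assignment}
\label{sec:nondet}

In this section we show that Theorem~\ref{thm:upper} has no analogue for nondeterministic loops.

\begin{theorem}[Undecidability]\label{thm:undec}
There are a fixed rational matrix $G$ and a fixed rational vector $\vec g$ for which the following problem is $\Sigma^0_1$-complete: given a rational state $\vec s$, does the program in Figure~\ref{fig:intro}(b) have a GNTA? All programs produced by the reduction are nonterminating. Among those that have a GNTA, no computable function of the program bounds the size of the smallest one.
\end{theorem}

We describe a counter machine by a recurrence $\vec v'=|W\vec v|$ and relax it to the convex condition $\vec v'\geq|W\vec v|$. Dual variables and a budget make every deviation costly. The budget has no surplus unless the machine halts, and a GNTA exists only if there is a surplus.

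\subsection{Counter Machines and Dual Sequences}

Fix a counter machine whose halting problem on inputs $N\geq2$ is $\Sigma^0_1$-complete~\cite{Minsky}. Each location $i$ tests a counter $c_i$ for zero and, depending on the outcome, adds a constant vector to the counters and jumps. The input is placed in the counter $a=c_0$, and all other counters start at zero. The initial location $0$ transfers $a$ to another counter, one unit per step, and is left when $a=0$. No other location tests $a$. The halting location jumps to itself.

A configuration is a vector $\vec\xi$ that consists of the counters and one indicator bit $p_i$ per location. The indicator of taking the zero branch at $i$ is
\[
\zeta_i:=\tfrac12\big(|p_i|-|c_i|+|p_i-c_i|\big).
\]
So the next configuration is $|\vec\xi|+\sum_i\big(\zeta_i\vec\Delta_i+(|p_i|-\zeta_i)\vec\Delta_i'\big)$ for constant vectors $\vec\Delta_i,\vec\Delta'_i$. We write this expression as $B|C\vec\xi|$, where $C\vec\xi\in\mathbb R^D$ lists the coordinates of $\vec\xi$ and the differences $p_i-c_i$.

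Let $W:=\omega CB$, where the rational $\omega>0$ is so small that every column of $W$ has $1$-norm at most $1$. For the run $\vec\xi_0,\vec\xi_1,\ldots$ on input $N$, put $\vec v^*_t:=\omega^t|C\vec\xi_t|/N$. Let $j$ be the index of the entry $p_0-a$, and let $\vec f:=\vec e_a+\vec e_j$ and $\bar{\vec f}:=\vec e_{p_0}-\vec e_j$. Then
\[
\vec v^*_0=\vec f+\bar{\vec f}/N,\qquad\vec v^*_{t+1}=|W\vec v^*_t|,\qquad\|\vec v^*_t\|_1\leq2 .
\]
The entry $(\vec v_t^*)_\halt$ that belongs to the bit of the halting location is positive iff the machine has halted by time $t$.

Let $S_t$ be the diagonal matrix of the signs of $W\vec v^*_t=\omega^{t+1}C\vec\xi_{t+1}/N$, with one exception. Entry $j$ of $W\vec v^*_{N-2}$ is zero, and we set the corresponding entry of $S_{N-2}$ to a parameter $\theta\in[-1,1]$. Let $\gamma:=1/10$. Since $\|W^T\vec q\|_\infty\leq\|\vec q\|_\infty$, the contraction principle gives a unique bounded solution of
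\begin{equation}\label{eq:dual}
\vec q^*_t=S_t\vec w_{t+1},\qquad\vec w_t:=\vec1+\gamma W^T\vec q^*_t .
\end{equation}
It satisfies $\|\vec q_t^*\|_\infty\leq2$, $\vec w_t>\frac12\vec1$, and $|\vec q^*_t|\leq\vec w_{t+1}$. For $b^*_t:=\vec q^*_t\cdot W\vec v^*_t$ we obtain
\begin{equation}\label{eq:value}
b^*_t=\vec w_{t+1}\cdot\vec v^*_{t+1}=\vec1\cdot\vec v^*_{t+1}+\gamma b^*_{t+1}.
\end{equation}
Hence $b_t^*=\sum_{i\geq0}\gamma^i\,\vec1\cdot\vec v^*_{t+i+1}$ lies in $[0,3]$ and does not depend on $\theta$.

The purpose of $\theta$ is to let us specify enough of $\vec q_0^*$ by a rational number.

\begin{lemma}[Rational Initial Data]\label{lem:init}
The function $\kappa(\theta):=\vec q^*_0\cdot W\bar{\vec f}$ is affine and not constant. From $N$ we can compute a rational $\kappa_N$ strictly between $\kappa(-1)$ and $\kappa(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\vec q_t^*$ is independent of $\theta$ for $t>N-2$ and affine in $\theta$ otherwise. The contributions of $\vec e_a$ and $\vec e_j$ to $\zeta_0$ cancel, so $B\vec f$ is the unit vector of the counter $a$, and $W\vec f=\omega(\vec e_a-\vec e_j)$. Thus $\vec q^*_{N-2}\cdot W\vec f$ has slope $-\omega(\vec w_{N-1})_j\neq0$.

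For $t<N-2$, the configuration $\vec\xi_{t+1}$ has $p_0=1$ and $a\geq2$. Hence $S_tW\vec f=\omega\vec f$, and
\[
\vec q_t^*\cdot W\vec f=\omega\,\vec w_{t+1}\cdot\vec f=\omega\,(2+\gamma\,\vec q^*_{t+1}\cdot W\vec f).
\]
So $\vec q_0^*\cdot W\vec f$ has nonzero slope, and the same holds for $\kappa(\theta)=N(b_0^*-\vec q_0^*\cdot W\vec f)$. Unfolding \eqref{eq:dual} for $t$ steps determines $\vec q_0^*$ up to an error of $2\gamma^t$. We approximate $\kappa(-1)$ and $\kappa(1)$ in this way until the error intervals are disjoint, and pick a rational between them.
\qed
\end{proof}

We impose the following initial condition on triples $\vec z=(\vec v,\vec q,b)\in\mathbb R^{2D+1}$:
\begin{equation}\label{eq:init}
\vec v=\vec v_0^*,\qquad\vec q\cdot W\bar{\vec f}=\kappa_N,\qquad b-\vec q\cdot W\vec f=\kappa_N/N .
\end{equation}
It implies $b=\vec q\cdot W\vec v$, and $(\vec v_0^*,\vec q_0^*,b_0^*)$ satisfies it when $\kappa(\theta)=\kappa_N$. The $D+2$ linear forms on the left do not depend on $N$. They are linearly independent, because $W\bar{\vec f}\neq\vec0$ by Lemma~\ref{lem:init}.

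\subsection{Simulation by a Scalar Sequence}

Extend these $D+2$ forms to a rational coordinate system in which they come first. Multiply the coordinates by a small positive rational and add $2$ to each, so that every $\vec z$ with $\|\vec z\|_\infty\leq4$ has its new coordinates in $[1,3]$. A \emph{frame} $(\varepsilon,\vec z)$ is a list of $2D+2$ reals: a \emph{marker} $\varepsilon$, followed by the new coordinates of $\vec z$. For two frames $(\varepsilon,\vec z)$ and $(\varepsilon',\vec z')$, put $\vec w:=\vec1+\gamma W^T\vec q'$ and consider the constraints
\begin{align*}
&\text{(primal)} && |W\vec v|\leq\vec v'+K\varepsilon\vec1,\\
&\text{(dual)} && |\vec q|\leq\vec w+K\varepsilon\vec1\quad\text{and}\quad\tfrac12\vec1\leq\vec w+K\varepsilon\vec1,\\
&\text{(budget)} && \gamma b'+\vec1\cdot\vec v'+H\varepsilon'\leq b+\tfrac14v'_\halt+5H\varepsilon .
\end{align*}
Each bound on an absolute value stands for two linear inequalities. To analyze them we use the potential
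\[
\Psi_t(\varepsilon,\vec z):=b-\vec q\cdot W\vec v+\|\vec v-\vec v_t^*\|_1+6H\varepsilon .
\]

\begin{lemma}[Potential]\label{lem:potential}
There are positive integers $K$ and $H$, independent of $N$, such that the following holds for any two frames with entries in $[0,4]$.
\begin{enumerate}[(a)]
\item If $\varepsilon\geq1$, then all three constraints hold strictly.
\item If the constraints hold and $(\vec v^*_{t+1})_\halt=0$, then
\[
\gamma\,\Psi_{t+1}(\varepsilon',\vec z')\leq\Psi_t(\varepsilon,\vec z)-\tfrac25H\varepsilon' .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The triples $\vec z,\vec z'$ range over a fixed bounded set. So a large $K$ gives (a) for (primal) and (dual). Since $\varepsilon\geq1$ implies $5\varepsilon-\varepsilon'\geq1$, every sufficiently large $H$ gives (a) for (budget).

For (b), let $\vec r:=\vec v'-|W\vec v|$. The constants in the following $O$-terms depend on $K$, but not on $H$, $N$, or $t$. If $r_i\geq0$, then (dual) gives $w_ir_i\geq\frac12|r_i|-O(\varepsilon)$. If $r_i<0$, the same bound holds because (primal) gives $|r_i|\leq K\varepsilon$. Also, (dual) gives $\vec w\cdot|W\vec v|\geq\vec q\cdot W\vec v-O(\varepsilon)$. For sufficiently large $H$, these bounds add up to
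\begin{equation}\label{eq:gap}
\vec w\cdot\vec v'\geq\vec q\cdot W\vec v+\tfrac12\|\vec r\|_1-H\varepsilon .
\end{equation}
Let $e:=\|\vec v-\vec v_t^*\|_1$ and $e':=\|\vec v'-\vec v^*_{t+1}\|_1$. We have $e'\leq\|\vec r\|_1+e$ by the choice of $\omega$, and $v'_\halt\leq e'$ by assumption. Using (budget) and then \eqref{eq:gap},
\begin{align*}
\gamma\,\Psi_{t+1}(\varepsilon',\vec z')
&\leq b-\vec w\cdot\vec v'+(\tfrac14+\gamma)e'+5H\varepsilon-\tfrac25H\varepsilon'\\
&\leq b-\vec q\cdot W\vec v-\tfrac12\|\vec r\|_1+\tfrac12(\|\vec r\|_1+e)+6H\varepsilon-\tfrac25H\varepsilon'\\
&\leq\Psi_t(\varepsilon,\vec z)-\tfrac25H\varepsilon'.
\end{align*}
This proves (b).
\qed
\end{proof}

Let $\ell:=4D+4$. We define a fixed system $G\vec u+\vec g\geq\vec0$ on $\vec u\in\mathbb R^\ell$. It consists of (primal), (dual), and (budget), with $\vec u$ read as two frames, and the constraints
\begin{align*}
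&\text{(range)} && \text{the last entry of $\vec u$ lies in $[0,4]$},\\
&\text{(pair)} && \text{the last two entries of $\vec u$ sum to at least $\tfrac12$}.
\end{align*}
The \emph{prefix for $N$} consists of $3D$ twos, one zero, and the $D+2$ new coordinates prescribed by \eqref{eq:init}. These coordinates are rational and lie in $[1,3]$, and the prefix has length $\ell-1$.

A \emph{solution for $N$} is a real sequence $u_0,u_1,\ldots$ that starts with this prefix and in which every window $(u_i,\ldots,u_{i+\ell-1})$ satisfies the system. It is \emph{strict} if all inequalities hold strictly in every window. We cut the sequence into frames $(\varepsilon_t,\vec z_t)$, beginning at the zero of the prefix. So $\varepsilon_0=0$ and $\vec z_0$ satisfies \eqref{eq:init}. The system also applies to windows that are not aligned with the frames. Lemma~\ref{lem:potential}(a) will take care of those.

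\begin{lemma}[Simulation]\label{lem:sim}
Let $N\geq2$.
\begin{enumerate}[(a)]
\item There is a solution for $N$.
\item If the machine does not halt on $N$, all markers of every solution are zero.
\item If the machine halts on $N$, there is a strict solution that is eventually constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $\theta$ with $\kappa(\theta)=\kappa_N$, and take $\varepsilon_t:=0$ and $\vec z_t:=(\vec v_t^*,\vec q_t^*,b_t^*)$. All entries other than markers lie in $[1,3]$, which gives (range) and (pair). Windows that start at a marker satisfy the other constraints by $\vec v^*_{t+1}=|W\vec v_t^*|$, \eqref{eq:dual}, and \eqref{eq:value}. All other windows satisfy them by Lemma~\ref{lem:potential}(a).

For (b), note that all entries of a solution lie in $[0,4]$. So $\Psi_t(\varepsilon_t,\vec z_t)$ is bounded, and by \eqref{eq:init} it is zero for $t=0$. Lemma~\ref{lem:potential}(b) gives
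\[
\gamma^T\Psi_T(\varepsilon_T,\vec z_T)\leq-\tfrac25H\sum_{t<T}\gamma^t\varepsilon_{t+1}\qquad\text{for all }T .
\]
The left side tends to zero and the markers are nonnegative, so they all vanish.

For (c), fix $T\geq2$ with $(\vec v_T^*)_\halt>0$. We first choose a small $\eta=2^{-J}$ with $J\in\mathbb N$, and then a much smaller $\delta>0$. By Lemma~\ref{lem:init} there is $\theta\in[-1,1]$ with $(1-\delta)\kappa(\theta)=\kappa_N$. Use the markers
\[
\varepsilon_0:=0,\qquad\varepsilon_t:=\eta\quad(1\leq t\leq T),\qquad\varepsilon_{T+i}:=2^i\eta\quad(1\leq i\leq J).
\]
For $t\leq T+J$ take $\vec z_t:=(\vec v_t^*,\vec q_t^*,b_t^*)$ for this $\theta$, with the following changes:
\begin{gather*}
(\vec q_0,b_0):=(1-\delta)(\vec q_0^*,b_0^*),\qquad\vec v_1:=\vec v_1^*+\delta\vec1,\\
b_t:=b_t^*-2H\eta\gamma^{-t}\quad(1\leq t<T).
\end{gather*}
After frame $T+J$, whose marker is $1$, let all entries be $2$.

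Then \eqref{eq:init} holds, and $\|\vec z_t\|_\infty\leq4$ for small $\eta$ and $\delta$. So (range) and (pair) are strict. By Lemma~\ref{lem:potential}(a), it remains to check the windows that start at $\varepsilon_t$ with $t<T+J$. For $t=0$, (primal) and (dual) are strict by the changes to $\vec v_1$ and $\vec q_0$ and by $\vec w_1>\frac12\vec1$. For $t\geq1$ they have slack at least $K\eta-O(\delta)$. By \eqref{eq:value}, the slack of (budget) is at least
\[
\begin{cases}
H\eta-O(\delta)&\text{if }t=0,\\
4H\eta&\text{if }1\leq t<T-1,\\
\tfrac14(\vec v_T^*)_\halt-2H\eta\gamma^{1-T}\quad&\text{if }t=T-1,\\
3H\varepsilon_t&\text{if }T\leq t<T+J.
\end{cases}
\]
All these slacks are positive for our choice of $\eta$ and $\delta$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
The problem is in $\Sigma_1^0$ because it is decidable for each size. For hardness, use the above $G$ and $\vec g$ in Figure~\ref{fig:intro}(b). Given $N$, compute the prefix $u_0,\ldots,u_{\ell-2}$ and define the state $\vec s$ by
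\[
x_i:=2\Lambda+u_0+\dots+u_{i-2}\quad(1\leq i\leq\ell),\qquad c:=\Lambda .
\]
The window $(2,\ldots,2)$ satisfies the system strictly, so we can compute an integer $\Lambda$ for which $\vec s$ satisfies the guard.

Consider the sequences $\vec d$ that satisfy condition (i) of Lemma~\ref{lem:char} and have zero gains in the update equations. These are exactly the sequences
\[
\vec d_t=(u_t,\ldots,u_{t+\ell-1},1),
\]
where $u$ is any continuation of the prefix. Their gains in the guard are the entries of $G(u_t,\ldots,u_{t+\ell-1})^T+\vec g$. By Lemma~\ref{lem:sim}(a), we can choose $u$ such that no slack of the guard ever decreases. Hence the program is nonterminating.

If the machine halts on $N$, the solution from Lemma~\ref{lem:sim}(c) makes all gains of the guard positive, and $\sigma^{t_0}(\sigma-1)\vec d=0$ for some $t_0$. So there is a GNTA by Lemma~\ref{lem:char}.

Suppose that the machine does not halt on $N$ and that there is a GNTA. Lemma~\ref{lem:char} gives a solution $u$ whose gains are gapless. The lower bound in (range) has the gain $t\mapsto u_{t+\ell-1}$, which has zeros by Lemma~\ref{lem:sim}(b). Hence $u$ is eventually zero, contradicting (pair).

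Finally, a computable bound on the size would decide existence of a GNTA for these programs, and thus the halting problem.
\qed
\end{proof}

\section{Related Work}

The closest work concerns loops without a stem. Tiwari~\cite{Tiwari} and Braverman~\cite{Braverman} proved termination decidable for deterministic loops over the reals. Leike and Heizmann~\cite{LH} introduced GNTAs and proved the size bound $n$ for deterministic loops with nonnegative eigenvalues. Karimov, Ouaknine, and Worrell~\cite{KOW} settled decidability for nondeterministic loops and obtained recurrence sets with at most $n$ rays. Wang and Tan~\cite{WT} and Zhao, Zhao, and Gan~\cite{ZZG} showed that nontermination of these loops has certificates of polynomial length.

For loops with initial conditions, termination from a given state includes the Positivity Problem for linear recurrences, already in the deterministic case~\cite{OW}. Theorem~\ref{thm:upper} avoids this obstacle because only nonnegative real eigenvalues contribute to a GNTA. Zhao, Zhao, and Gan~\cite{ZZG} also treat polyhedral initial sets and prove that existence of an affine ranking function on the reachable transitions is $\Sigma_2^0$-complete. Fijalkow et al.~\cite{FOPSW} proved reachability in linear control systems undecidable for nonconvex control sets and Positivity-hard for polytopes. Theorem~\ref{thm:undec} differs from hardness results for termination in that all its instances are nonterminating.

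Lemma~\ref{lem:char} is a variant, adapted to the constraints of a GNTA, of O'Cinneide's theorem that phase-type distributions with real poles have bidiagonal representations~\cite{OCinneide}. Counting generators of invariant cones is a standard method in positive realization theory, where realizations are known to be much larger than the dimension in some cases~\cite{BF}. There the sequence to be realized is given. In our setting it can be chosen, and the lower bound must hold for every choice. Our chain of exponentials is analogous to Khachiyan's chain of squares in semidefinite programming; see~\cite{PT}. Simulating machines by piecewise linear maps is classical~\cite{KCG,SS}, and Lemma~\ref{lem:potential} combines the usual ideas of weak duality and exact penalties.

\section{Conclusion}

We showed how far the size bound for GNTAs extends from loops to lasso programs over the reals. For deterministic loops with linear stems and programs of polynomial length, the worst case is a tower of height $(1+o(1))n$, and it already occurs with positive integer eigenvalues. With one nondeterministic assignment there is no computable bound, and existence of a GNTA is semidecidable but not decidable.

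Two questions remain open for deterministic loops. Our bounds on the height of the tower differ by $O(\sqrt n)$. Moreover, our lower bound concerns the size of the argument, and it does not rule out deciding its existence in elementary time.

\end{document}
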